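# Learning linear covariance models from one sample in polynomial time: Marginal Likelihood, Multiple Kernel Learning and Sampled Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights in a sum of kernels, the variance components of a mixed model and the noise covariances of a state space model are usually fitted by maximizing the likelihood of one Gaussian vector whose covariance is linear in $p$ hyperparameters. This problem is non-convex. Existing statistical guarantees for efficient methods need many copies of the vector, good conditioning or special kernels. We give a polynomial-time estimator that needs none of these. It replaces each convex minimization in reweighted multiple kernel learning by one draw from a log-concave density. For arbitrary kernels and noise variance $\sigma^2$, its total squared error exceeds that of the Bayes predictor by $O(\sigma^2p\sqrt{1+\log R})$, where $R$ is the dynamic range of the model. The minimax excess is shown to be of order $\sigma^2p$. The guarantee follows from an oracle inequality that holds for every convex family of covariances and does not assume that the model is correct.

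## 1 Introduction

We study the estimation of the covariance of a vector $y\in\mathbb R^n$ which is observed only once. The covariance is modeled as
$$\Sigma(\lambda)=K_0+\sum_{i=1}^p\lambda_iK_i,\tag{1}$$
where the symmetric matrices $K_i$ are known and the hyperparameters $\lambda_i$ are not. Both $n$ and $p$ may be large, and the $K_i$ need not commute. The main example is Gaussian process regression with a sum of kernels (Rasmussen and Williams, 2006), which includes automatic relevance determination (Tipping, 2001). Others are variance component models (Rao, 1971) and the identification of noise covariances for Kalman filtering (Mehra, 1970).

The standard estimator maximizes the marginal likelihood. This function can have many critical points (Gross et al., 2012; Sturmfels et al., 2020), and exhaustive search takes time exponential in $p$. Local methods are used instead. They include scoring (Anderson, 1973), EM, and schemes that solve a sequence of convex problems (Wipf and Nagarajan, 2007; Zhou et al., 2019; Yu et al., 2024; Ollila et al., 2026). For general kernels, their convergence theory concerns stationary points and does not bound the error of the point reached.

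Statistical guarantees for efficient methods are available under further conditions. Zwiernik et al. (2017) show that the likelihood problem behaves like a convex one when about $14n$ independent copies of $y$ are observed. Chen et al. (2022) analyze stochastic gradient descent under assumptions on the spectra of the kernels. Xiao and Slock (2026) describe stationary points asymptotically for i.i.d. Gaussian designs. Least squares estimators (Rao, 1971) are easy to compute, but their relative error can grow polynomially with the ratio between the largest and the smallest variance.

A basic question is left open. Fitting $p$ parameters should cost about $p$ degrees of freedom. Can this be achieved in polynomial time, from one sample, for every model of the form (1)? We show that it can, up to the square root of a logarithm. We know of no earlier polynomial-time estimator whose error, for arbitrary $K_i$, is nearly linear in $p$ and polylogarithmic in the conditioning. Our results are the following.

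(i) We introduce Sampled Multiple Kernel Learning (SMKL), which makes polylogarithmically many draws from $p$-dimensional log-concave densities. It satisfies an oracle inequality with leading constant arbitrarily close to one and remainder $O(p\sqrt{1+\log R})$ (Theorem 4). The remainder does not depend on $n$, and depends on the $K_i$ only through the range $R$ defined in (2).

(ii) For regression with $p$ arbitrary kernels, the excess of SMKL over the Bayes risk is at most $108\,\sigma^2p\sqrt{1+\log R}$ (Corollary 5). We also obtain bounds in Kullback–Leibler divergence and total variation for any number of copies of $y$ (Corollary 6).

(iii) Without computational constraints, the minimax excess for the worst family of $p$ kernels lies between $\sigma^2p/20$ and $8\sigma^2p$ (Propositions 2 and 3). So the dependence on $p$ in (ii) is optimal. We do not know whether the factor $\sqrt{1+\log R}$ can be removed in polynomial time.

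The proofs use several known ideas. Stein's identity (Stein, 1981) was applied to exponential weights in the Gaussian mean model by Leung and Barron (2006) and Dalalyan and Tsybakov (2008). Randomizing a choice to limit its dependence on the data comes from differential privacy and adaptive data analysis (McSherry and Talwar, 2007; Dwork et al., 2015). Lemma 8 is a first-order form of the bound behind simulated annealing for convex problems (Kalai and Vempala, 2006). We also use the three-point identity of Chen and Teboulle (1993). The new step is to apply Stein's identity to the whole path of a randomized algorithm. This shows that the gradient of the non-convex likelihood remains informative at the points which the algorithm visits.

Section 2 defines the model and the losses, and Section 3 the estimator. Section 4 uses a simple example to show how optimization can fail. Section 5 states the error bounds and Section 6 treats the running time. Conclusions follow, and the proofs are in the Appendix.

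## 2 Linear covariance models

### 2.1 The model

The hyperparameter ranges over a compact convex set $\Lambda\subset\mathbb R^p$ with nonempty interior, on which $\Sigma(\lambda)$ is positive definite. We write $W(\lambda)=\Sigma(\lambda)^{-1}$. Let $R\ge1$ be a known number such that
$$\Sigma(\lambda)\preceq R\,\Sigma(\lambda')\quad\text{for all }\lambda,\lambda'\in\Lambda,\qquad\text{and put }L=1+\log R.\tag{2}$$
Nothing else is assumed about the $K_i$. In particular, $\lambda$ need not be identifiable. Three instances are worth recording.

*Sums of kernels.* Let $y=f+v$, where $f\sim\mathcal N(0,\sum_i\lambda_iK_i)$ and $v\sim\mathcal N(0,\sigma^2I)$ are independent, so that $K_0=\sigma^2I$. If $0\preceq K_i\preceq I$ and $\Lambda=[0,B]^p$, one can take $R=1+pB/\sigma^2$.

*State space models.* Let $y$ collect the outputs of a known linear system started from zero. Its covariance is linear and monotone in the covariances of the process and measurement noises. If both lie between $I$ and $RI$, then (2) holds for every horizon, whether or not the system is stable.

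*Replicates.* Stacking $N$ independent copies of $y$ gives the model $I_N\otimes\Sigma(\lambda)$, with the same $p$ and $R$.

The data need not follow the model. Throughout, we only assume that $y$ has a positive, continuously differentiable density $\pi$, and that
$$\mathbb E\|y\|^2<\infty,\qquad \mathbb E\|s(y)\|^2<\infty,\qquad\text{where } s=-\nabla\log\pi .$$

### 2.2 The losses

Fix a reference point $\bar\lambda\in\Lambda$, unknown to the estimator. Put $S=\Sigma(\bar\lambda)$ and $\|u\|_S^2=u^\top Su$. The *score risk* of a possibly randomized estimator $\hat\lambda$ and the *approximation error* of $\bar\lambda$ are
$$\mathcal R(\hat\lambda)=\mathbb E\|W(\hat\lambda)y-s(y)\|_S^2,\qquad J(\bar\lambda)=\mathbb E\|S^{-1}y-s(y)\|_S^2 .\tag{3}$$
Thus $J(\bar\lambda)$ is the Fisher divergence of the law of $y$ from $\mathcal N(0,S)$, in coordinates where $S=I$. It vanishes when $y\sim\mathcal N(0,S)$.

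The score risk controls prediction. Suppose that $y=f+v$, where $v\sim\mathcal N(0,\sigma^2I)$ is independent of $f$ and $\mathbb E\|f\|^2<\infty$. The assumptions on $\pi$ then hold, and differentiating the convolution that defines $\pi$ gives Tweedie's formula $\mathbb E[f|y]=y-\sigma^2s(y)$. The empirical Bayes predictor is $\hat f=y-\sigma^2W(\hat\lambda)y$. If $S\succeq\sigma^2I$, then
$$\mathbb E\|\hat f-f\|^2-\mathbb E\|\mathbb E[f|y]-f\|^2=\sigma^4\,\mathbb E\|W(\hat\lambda)y-s(y)\|^2\le\sigma^2\mathcal R(\hat\lambda).\tag{4}$$

To measure the error in the covariance itself, let $x_1,\dots,x_n$ be the eigenvalues of $S^{1/2}W(\lambda)S^{1/2}$, and define
$$H(\lambda)=\sum_j\min\{|x_j-1|,(x_j-1)^2\},\qquad D(\lambda)=\sum_j(x_j-1-\log x_j).\tag{5}$$
The first is a squared relative Frobenius error, made linear for large deviations. The second equals $2\,\mathrm{KL}(\mathcal N(0,S)\,\|\,\mathcal N(0,\Sigma(\lambda)))$.

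## 3 Reweighted MKL and Sampled MKL

### 3.1 The reweighted MKL

Up to a constant, minus twice the log likelihood is
$$\mathcal L(\lambda)=y^\top W(\lambda)y+\log\det\Sigma(\lambda).$$
The first term is convex and the second is concave. Replacing the second by a linear penalty gives the objective of multiple kernel learning (MKL); see Aravkin et al. (2013, Section 4). If the penalty is the tangent of the log determinant at a point $\lambda'$, the objective becomes, up to a constant,
$$F(\lambda\,|\,\lambda')=y^\top W(\lambda)y+\operatorname{tr}\big(W(\lambda')\Sigma(\lambda)\big).\tag{6}$$
The reweighted scheme of Wipf and Nagarajan (2007) minimizes (6), moves $\lambda'$ to the minimizer, and repeats.

### 3.2 The Sampled MKL

Our estimator samples where this scheme minimizes. Fix $\varepsilon\in(0,1/10]$ and set
$$\alpha=\frac\varepsilon L,\qquad T=1+\Big\lceil\frac{2\log(nR)}{\alpha}\Big\rceil,\qquad w_t=\frac{(1+\alpha)^t}{\sum_{k=1}^T(1+\alpha)^k},\qquad\beta_t=\frac{\sqrt{w_t}}8 .\tag{7}$$
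SMKL is the following procedure.

- Start from any fixed $\lambda^0\in\Lambda$.
- For $t=1,\dots,T$, draw $\lambda^t$ from the density on $\Lambda$ proportional to $\exp\{-\beta_tF(\lambda\,|\,\lambda^{t-1})\}$.
- Draw an independent index $\tau$ with $\mathbb P(\tau=t)=w_t$, and return $\hat\lambda=\lambda^\tau$.

Every density in the second step is log-concave. The same vector $y$ is used in all rounds.

## 4 Optimizing vs. Sampling: A simple example

Take coordinates in which $S=I$. The derivative of $\mathcal L$ in the direction pointing away from $\bar\lambda$ is
$$G(\lambda):=\langle\nabla\mathcal L(\lambda),\lambda-\bar\lambda\rangle=y^\top(W^2-W)y-\operatorname{tr}(W-I),\qquad W=W(\lambda).\tag{8}$$
If $y\sim\mathcal N(0,I)$ and $\lambda$ is fixed, then
$$\mathbb E\,G(\lambda)=\operatorname{tr}\big((W-I)^2\big)=\mathbb E\|(W-I)y\|^2.\tag{9}$$
On average, the gradient therefore reveals the full error of $\lambda$. This can fail when $\lambda$ is chosen from the data, because $y$ may then be unusually small in the very directions whose variance is underestimated.

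For instance, let $n=p=1$, $\Sigma(\lambda)=\lambda$ and $\Lambda=[1/R,1]$ with $R\ge2$, and let $y\sim\mathcal N(0,1)$. On the event $y^2\le1/R$, the maximum likelihood estimate is $1/R$. There $G\le0$, although the variance is wrong by a factor $R$. The normal density exceeds $0.24$ on $[-1,1]$, so the score risk is at least
$$0.24\,(R-1)^2\cdot\tfrac23R^{-3/2}\ge\sqrt R/25 .$$
With $p$ independent coordinates, even the global maximizer of the likelihood has score risk at least $p\sqrt R/25$. We show next that sampling preserves a constant fraction of (9).

## 5 Mean Squared Error properties of sampled estimators

Call $\lambda^1,\dots,\lambda^T$ a *sampling chain* if, given $y$ and the earlier points, $\lambda^t$ has a density on $\Lambda$ of the form
$$q_t(\lambda\,|\,y,\lambda^{t-1})\propto\exp\{-\beta_t\,y^\top W(\lambda)y-V_t(\lambda,\lambda^{t-1})\}.\tag{10}$$
Here $\lambda^0$ is fixed, $\beta_t>0$, and $V_t$ is continuous and does not depend on $y$. SMKL is such a chain. Write $W_t=W(\lambda^t)$ and
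$$\bar W_t=\mathbb E[W_t\,|\,y,\lambda^{t-1}],\qquad M_t=\sum_{k=1}^t\beta_k(W_k-\bar W_k)y .$$
The following identity expresses the whole effect of reusing the data through the martingale $M_t$.

**Lemma 1.** *For every sampling chain and every continuous map $A:\Lambda\to\mathbb R^{n\times n}$,*
$$\mathbb E\operatorname{tr}A(\lambda^t)=\mathbb E\big\langle A(\lambda^t)y,\ s(y)+2M_t\big\rangle .$$

The variance of each increment of $M_t$ is bounded by $\beta_k^2$ times the error of the corresponding iterate. When $\sum_k\beta_k^2$ is small, the cost of reusing the data is thus a small multiple of the error we are trying to bound, and it can be absorbed.

### 5.1 The minimax rate

We first set computation aside and use a chain of length one. The resulting estimator is a draw from a tempered posterior, of the kind studied by Zhang (2006).

**Proposition 2.** *Let $\tilde\lambda$ be drawn from the density on $\Lambda$ proportional to $e^{-\mathcal L(\lambda)/4}$. For every $\bar\lambda\in\Lambda$,*
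$$\mathcal R(\tilde\lambda)\le J(\bar\lambda)+8p .$$

By (4), its excess over the Bayes risk in a correctly specified sum of kernels is at most $8\sigma^2p$. This cannot be improved by more than a constant.

**Proposition 3.** *Let $n\ge p$, $K_0=\sigma^2I$ and $\Lambda=[0,1]^p$, and let $K_i$ be $\sigma^2$ times the projection onto the $i$-th coordinate. For every predictor $\hat f$ there is $\lambda\in\Lambda$ such that*
$$\mathbb E_\lambda\|\hat f-f\|^2-\mathbb E_\lambda\|\mathbb E_\lambda[f|y]-f\|^2\ge\sigma^2p/20 .$$

### 5.2 Properties of SMKL

The density in Proposition 2 is not log-concave in general, and we do not know how to sample it efficiently. Our main result shows that SMKL does almost as well.

**Theorem 4.** *Let $\hat\lambda$ be the output of SMKL. For every $\bar\lambda\in\Lambda$,*
$$\mathcal R(\hat\lambda)\le(1+4\varepsilon^2)\,J(\bar\lambda)+34\,p\sqrt{L/\varepsilon},\tag{11}$$
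$$\frac1L\,\mathbb E\,D(\hat\lambda)\le\mathbb E\,H(\hat\lambda)\le8\,J(\bar\lambda)+120\,p\sqrt{L/\varepsilon}.\tag{12}$$

In the two corollaries we take $\varepsilon=1/10$. The first follows directly from (4) and (11).

**Corollary 5.** *Let $y=f+v$ as in Section 2.2, and assume that $\Sigma(\lambda)\succeq\sigma^2I$ on $\Lambda$. Then $\hat f=y-\sigma^2W(\hat\lambda)y$ satisfies*
$$\mathbb E\|\hat f-f\|^2\le\mathbb E\|\mathbb E[f|y]-f\|^2+1.04\,\sigma^2\inf_{\bar\lambda\in\Lambda}J(\bar\lambda)+108\,\sigma^2p\sqrt L .$$
*The middle term is zero for a correctly specified sum of kernels.*

These are total errors over the $n$ observations. In a correctly specified model, the excess per observation is $O(\sigma^2p\sqrt L/n)$, however strongly the kernels overlap.

**Corollary 6.** *Apply SMKL to $N\ge1$ independent samples from $P=\mathcal N(0,\Sigma(\bar\lambda))$, and let $\hat P=\mathcal N(0,\Sigma(\hat\lambda))$. Then*
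$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\frac{190\,pL^{3/2}}N,\qquad\mathbb E\,\mathrm{TV}(P,\hat P)^2\le\frac{1520\,p\sqrt L}N .$$

The dimension of each sample does not enter these bounds.

## 6 Implementation

Assume that $\Lambda$ is given by a membership oracle, contains a known ball of radius $\rho_0$, and lies in a ball of radius $\rho_1$. For a cube, $\rho_1/\rho_0=\sqrt p$.

We use the following standard consequence of the rounding and hit-and-run algorithms of Lovász and Vempala (2006, 2007). Let $U:\Lambda\to[0,Q]$ be convex and given by an evaluation oracle. Then one can draw a point of $\Lambda$ whose law is within total variation $\delta$ of the density proportional to $e^{-U}$. The number of oracle calls and arithmetic operations is polynomial in $p$, $\log(\rho_1/\rho_0)$, $\log(2+Q)$ and $\log(1/\delta)$.

**Proposition 7.** *Run SMKL with each draw accurate to total variation $\delta$. The number of oracle calls and arithmetic operations is polynomial in*
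$$n,\quad p,\quad 1/\varepsilon,\quad\log R,\quad\log(\rho_1/\rho_0),\quad\log\big(2+y^\top W(\lambda^0)y\big),\quad\log(1/\delta).$$
*Compared with exact sampling, $\mathcal R(\hat\lambda)$ increases by at most $2T\delta\,\big(R^2\,\mathbb E\,y^\top S^{-1}y+J(\bar\lambda)\big)$. Each of $\mathbb E\,H(\hat\lambda)$ and $\mathbb E\,D(\hat\lambda)$ increases by at most $T\delta nR$.*

In a correctly specified model, the choice $\delta=1/(2TnR^2)$ adds at most one to each of these quantities.

## 7 Conclusions

We have studied the estimation of a linearly parametrized covariance from one observation. The findings are:

- learning $p$ kernel weights has a worst-case statistical cost of order $\sigma^2p$;
- this cost is attained in polynomial time up to a factor $\sqrt{1+\log R}$, for all kernels, although the likelihood is non-convex;
- the estimator differs from reweighted MKL only in sampling at a prescribed temperature and returning a random iterate;
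- under misspecification, it competes with the best member of the family in Fisher divergence.

The factor $\sqrt L$ arises because the schedule (7) spreads its weight over about $L$ rounds. Whether an efficient estimator can avoid it remains open, as does the optimal power of $L$ in the Kullback–Leibler bound.

## 8 Appendix

### 8.1 Proof of Lemma 1

Let $q(\omega|y)=\prod_{k\le t}q_k(\lambda^k|y,\lambda^{k-1})$ be the density of the path $\omega=(\lambda^1,\dots,\lambda^t)$. Differentiating (10), including its normalizing constant, gives
$$\nabla_y\log q_k=-2\beta_k(W_k-\bar W_k)y,\qquad\text{so that}\qquad\nabla_y\log q=-2M_t .$$
Define the vector field $\Phi(y)=\int A(\lambda^t)y\;q(\omega|y)\,d\omega$. Since $\Lambda$ is compact, we may differentiate under the integral:
$$\operatorname{div}\Phi(y)=\mathbb E\big[\operatorname{tr}A(\lambda^t)-2\langle A(\lambda^t)y,M_t\rangle\,\big|\,y\big].\tag{13}$$
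The matrices $A$ and $W$ are bounded on $\Lambda$. Hence $\|\Phi(y)\|\le C\|y\|$ and $|\operatorname{div}\Phi(y)|\le C(1+\|y\|^2)$ for some finite $C$.

Let $\chi$ be smooth, compactly supported and equal to one near the origin, and put $\chi_m(y)=\chi(y/m)$. The integral of $\operatorname{div}(\chi_m\pi\Phi)$ is zero, which means that
$$\mathbb E[\chi_m\operatorname{div}\Phi]+\mathbb E\langle\nabla\chi_m,\Phi\rangle=\mathbb E[\chi_m\langle\Phi,s\rangle].$$
The function $\langle\nabla\chi_m,\Phi\rangle$ is bounded uniformly in $m$ and tends to zero pointwise. Our moment assumptions make $\operatorname{div}\Phi$ and $\langle\Phi,s\rangle$ integrable. Dominated convergence therefore gives
$$\mathbb E\operatorname{div}\Phi=\mathbb E\langle\Phi,s\rangle=\mathbb E\langle A(\lambda^t)y,s(y)\rangle .$$
Together with (13), this is the claim. ∎

### 8.2 Normalization and three lemmas

Replace $y$ by $S^{-1/2}y$ and each $K_i$ by $S^{-1/2}K_iS^{-1/2}$. The score becomes $S^{1/2}s(y)$. The quantities in (2), (3), (5) and (6) are unchanged, and $\mathcal L$ changes by a constant. We may therefore assume that $S=I$, and we do so everywhere below except in Section 8.4. By (2), the eigenvalues of $W(\lambda)$ then lie in $[1/R,R]$.

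**Lemma 8.** *Let $U$ be continuously differentiable near $\Lambda$, and let $\lambda$ have density proportional to $e^{-U}$ on $\Lambda$. Then $\mathbb E\langle\nabla U(\lambda),\lambda-\bar\lambda\rangle\le p$.*

*Proof.* For $0<c\le1$, put
$$g(c)=\int_{\bar\lambda+c(\Lambda-\bar\lambda)}e^{-U}=c^p\int_\Lambda e^{-U(\bar\lambda+c(\lambda-\bar\lambda))}\,d\lambda .$$
By convexity the first domain is contained in $\Lambda$, so $g(c)\le g(1)$. The left derivative of $g$ at $1$ is therefore nonnegative. By the second expression, it equals $g(1)\big(p-\mathbb E\langle\nabla U(\lambda),\lambda-\bar\lambda\rangle\big)$. ∎

**Lemma 9.** *For all $\lambda\in\Lambda$ we have $D(\lambda)\le L\,H(\lambda)$, and both $D(\lambda)$ and $H(\lambda)$ are at most $nR$.*

*Proof.* Let $\psi(x)=x-1-\log x$ and $\varphi(x)=\min\{|x-1|,(x-1)^2\}$. For $x\ge1$,
$$\psi(x)\le\min\{x-1,(x-1)^2/2\}\le\varphi(x).$$
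For $1/R\le x<1$,
$$\psi(x)=(1-x)^2\sum_{j\ge0}\frac{(1-x)^j}{j+2}\le(1-x)^2\Big(\frac12+\log\frac1x\Big)\le L\varphi(x).\tag{14}$$
Both $\psi$ and $\varphi$ are at most $R$ on $[1/R,R]$. Summing over the eigenvalues completes the proof. ∎

For a sampling chain, introduce
$$a_t=(W_t-I)y,\qquad b=s(y)-y,\qquad J=J(\bar\lambda)=\mathbb E\|b\|^2,$$
$$e_t=\mathbb E\|a_t\|^2,\qquad r_t=\mathcal R(\lambda^t)=\mathbb E\|a_t-b\|^2,\qquad m_t=\sum_{k=1}^t\beta_k^2e_k .$$
All these expectations are finite.

**Lemma 10.** *Every sampling chain satisfies*
$$\mathbb E\,G(\lambda^t)\ge\tfrac12(e_t+r_t-J)-2\sqrt{e_tm_t},\tag{15}$$
$$\mathbb E\,H(\lambda^t)\le e_t+\sqrt{e_tJ}+2\sqrt{e_tm_t}.\tag{16}$$

*Proof.* Let $\mathcal F_k$ be generated by $y,\lambda^1,\dots,\lambda^k$. Then $(W_k-\bar W_k)y=a_k-\mathbb E[a_k|\mathcal F_{k-1}]$. These vectors are martingale differences with second moments at most $e_k$. Hence
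$$\mathbb E\|M_t\|^2\le m_t .\tag{17}$$

By (8), $G(\lambda^t)=\langle a_t,W_ty\rangle-\operatorname{tr}(W_t-I)$. Lemma 1 with $A=W-I$ gives
$$\mathbb E\,G(\lambda^t)=\mathbb E\langle a_t,W_ty-s(y)-2M_t\rangle=\mathbb E\langle a_t,a_t-b\rangle-2\,\mathbb E\langle a_t,M_t\rangle .$$
The first term on the right equals $\frac12(e_t+r_t-J)$. The Cauchy–Schwarz inequality and (17) bound the second, which proves (15).

Next apply Lemma 1 with $A=\varphi(W)$, where $\varphi$ acts on the eigenvalues:
$$\mathbb E\,H(\lambda^t)=\mathbb E\langle\varphi(W_t)y,\ y+b+2M_t\rangle .$$
Since $\varphi(x)\le(x-1)^2$, we have $y^\top\varphi(W_t)y\le\|a_t\|^2$. Since $0\le\varphi(x)\le|x-1|$, we have $\|\varphi(W_t)y\|\le\|a_t\|$. The Cauchy–Schwarz inequality and (17) now give (16). ∎

### 8.3 Proof of Proposition 2

The draw $\tilde\lambda$ is a sampling chain with $T=1$, $\beta_1=1/4$ and $V_1=\frac14\log\det\Sigma$. Lemma 8 with $U=\mathcal L/4$, applied conditionally on $y$, gives $\mathbb E\,G(\tilde\lambda)\le4p$. Since $m_1=e_1/16$, inequality (15) gives $\mathbb E\,G(\tilde\lambda)\ge(r_1-J)/2$. Hence $r_1\le J+8p$. ∎

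### 8.4 Proof of Proposition 3

By scaling, take $\sigma=1$. The excess risk equals $\mathbb E_\lambda\|\hat f-\mu\|^2$, where $\mu=\mathbb E_\lambda[f|y]$ has coordinates $\mu_i=\lambda_iy_i/(1+\lambda_i)$ for $i\le p$. Draw the $\lambda_i$ independently and uniformly from $\{0,1\}$. The average excess risk is then at least $\sum_{i\le p}\mathbb E\operatorname{Var}(\mu_i|y)$.

Let $\pi_0$ and $\pi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,2)$. Given $y$, the variable $\mu_i$ equals $y_i/2$ with probability $\pi_1(y_i)/(\pi_0(y_i)+\pi_1(y_i))$ and is zero otherwise. Since $\pi_0\le\sqrt2\,\pi_1$,
$$\mathbb E\operatorname{Var}(\mu_i|y)=\frac18\int z^2\frac{\pi_0(z)\pi_1(z)}{\pi_0(z)+\pi_1(z)}\,dz\ge\frac1{8(1+\sqrt2)}>\frac1{20}.$$
Some $\lambda$ has excess risk at least as large as the average. ∎

### 8.5 Proof of Theorem 4

Write $\Sigma_t=\Sigma(\lambda^t)$ and $d_t=\mathbb E\,D(\lambda^t)$. Define the weighted averages
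$$e=\sum_tw_te_t,\qquad r=\sum_tw_tr_t=\mathcal R(\hat\lambda),\qquad h=\sum_tw_t\,\mathbb E\,H(\lambda^t)=\mathbb E\,H(\hat\lambda).$$
We bound $\sum_tw_t\,\mathbb E\,G(\lambda^t)$ from above and from below.

*Step 1: one round.* Moving $\lambda$ in the direction $\lambda^t-\bar\lambda$ moves $\Sigma$ in the direction $\Sigma_t-I$. Therefore
$$\begin{aligned}\langle\nabla F(\lambda^t|\lambda^{t-1}),\lambda^t-\bar\lambda\rangle&=-y^\top W_t(\Sigma_t-I)W_ty+\operatorname{tr}\big(W_{t-1}(\Sigma_t-I)\big)\\&=G(\lambda^t)+\operatorname{tr}\big((W_{t-1}-W_t)(\Sigma_t-I)\big).\end{aligned}$$
Since $D(\lambda)=\operatorname{tr}W(\lambda)-n-\log\det W(\lambda)$, expanding the last trace shows that it equals
$$D(\lambda^t)-D(\lambda^{t-1})+\big[\operatorname{tr}(W_{t-1}\Sigma_t)-n-\log\det(W_{t-1}\Sigma_t)\big].$$
The bracket is twice a Kullback–Leibler divergence, so it is nonnegative. Apply Lemma 8 with $U=\beta_tF(\cdot|\lambda^{t-1})$, conditionally on $y$ and $\lambda^{t-1}$. Taking expectations gives
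$$\mathbb E\,G(\lambda^t)\le\frac p{\beta_t}+d_{t-1}-d_t .\tag{18}$$

*Step 2: summing the rounds.* We have $w_{t+1}-w_t=\alpha w_t$ and $d_T\ge0$. Summation by parts, Lemma 9 and $\alpha L=\varepsilon$ give
$$\sum_tw_t(d_{t-1}-d_t)\le w_1d_0+\alpha\sum_tw_td_t\le w_1nR+\varepsilon h .$$
Since $\log(1+\alpha)\ge\alpha/2$, the choice of $T$ ensures that $w_1\le(1+\alpha)^{-(T-1)}\le1/(nR)$.

Put $\rho=\sqrt{1+\alpha}$, so that $\rho\le1.05$. Summing the two geometric series,
$$\Big(\sum_t\sqrt{w_t}\Big)^2=\frac{\rho+1}{\rho-1}\cdot\frac{\rho^T-1}{\rho^T+1}\le\frac{(\rho+1)^2}\alpha\le\frac{2.05^2\,L}\varepsilon .$$
Thus $\sum_tw_t/\beta_t=8\sum_t\sqrt{w_t}\le16.4\sqrt{L/\varepsilon}$. Set $X=17p\sqrt{L/\varepsilon}$. As $p\sqrt{L/\varepsilon}>3$, we have $16.4\,p\sqrt{L/\varepsilon}+1\le X$, and (18) yields
$$\sum_tw_t\,\mathbb E\,G(\lambda^t)\le X+\varepsilon h .\tag{19}$$

*Step 3: the cost of reusing the data.* Because $\beta_k^2=w_k/64$, we have $m_t\le e/64$ for every $t$. By concavity, $\sum_tw_t\sqrt{e_t}\le\sqrt e$. Hence $2\sum_tw_t\sqrt{e_tm_t}\le e/4$. Averaging (15) and (16) gives
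$$\sum_tw_t\,\mathbb E\,G(\lambda^t)\ge\frac e4+\frac{r-J}2,\qquad h\le\frac{5e}4+\sqrt{eJ}.\tag{20}$$

*Step 4: conclusion.* Combining (19) and (20),
$$\frac e4+\frac{r-J}2\le X+\frac{5\varepsilon}4e+\varepsilon\sqrt{eJ}.$$
Now $5\varepsilon/4\le1/8$ and $\varepsilon\sqrt{eJ}\le e/8+2\varepsilon^2J$. The terms in $e$ cancel, leaving $r\le(1+4\varepsilon^2)J+2X$. This is (11).

For (12), write $a_t=(a_t-b)+b$ to get $e\le2r+2J$. By (20) and (11),
$$h\le\frac{7e}4+\frac J2\le\frac{7r}2+4J\le7.64\,J+7X\le8J+120\,p\sqrt{L/\varepsilon}.$$
The first inequality in (12) is Lemma 9. ∎

### 8.6 Proof of Corollary 6

Let $H$ and $D$ refer to a single copy. In the stacked model they are multiplied by $N$, and $J=0$. So (12) gives
$$\mathbb E\,H\le\frac{380\,p\sqrt L}N,\qquad\mathbb E\,D\le\frac{380\,pL^{3/2}}N .$$
The first claim follows from $\mathrm{KL}=D/2$.

For the second claim, it suffices to show that $\mathrm{TV}^2\le4H$. This is clear if $H>1/4$. Otherwise every eigenvalue satisfies $|x_j-1|\le1/2$. For $x_j<1$ the series in (14) is then at most one, and for $x_j\ge1$ we already have $\psi\le\varphi$. So $D\le H$, and Pinsker's inequality gives $\mathrm{TV}^2\le D/4\le H/4$. ∎

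### 8.7 Proof of Proposition 7

The function $\beta_tF(\cdot|\lambda^{t-1})$ is convex and can be evaluated in $O(pn^2+n^3)$ operations. By (2) and $\beta_t\le1$, its values lie between $0$ and $R\,(y^\top W(\lambda^0)y+n)$. There are $T=O(\varepsilon^{-1}L\log(2nR))$ draws. The sampling result quoted in Section 6 therefore gives the running time.

Conditionally on $y$, the approximate and exact chains can be coupled so that they differ with probability at most $T\delta$. For every $\lambda\in\Lambda$,
$$\|W(\lambda)y-s(y)\|^2\le2R^2\|y\|^2+2\|b\|^2,$$
and $H(\lambda),D(\lambda)\le nR$ by Lemma 9. Multiplying these bounds by $T\delta$ and taking expectations completes the proof. ∎

## References

T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1, 1973.

A. Aravkin, J. V. Burke, A. Chiuso and G. Pillonetto. Convex vs nonconvex approaches for sparse estimation: GLasso, Multiple Kernel Learning and Hyperparameter GLasso. arXiv:1302.6434, 2013.

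G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3, 1993.

H. Chen, L. Zheng, R. Al Kontar and G. Raskutti. Gaussian process parameter estimation using mini-batch stochastic gradient descent: convergence guarantees and empirical benefits. *Journal of Machine Learning Research*, 23, 2022.

A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72, 2008.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

E. Gross, M. Drton and S. Petrović. Maximum likelihood degree of variance component models. *Electronic Journal of Statistics*, 6, 2012.

A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 2006.

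G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52, 2006.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

R. K. Mehra. On the identification of variances and adaptive Kalman filtering. *IEEE Transactions on Automatic Control*, 15, 1970.

E. Ollila, M. Esfandiari, D. P. Palomar and X. Wang. Efficient SCA algorithms for sparse Bayesian learning. arXiv:2610.34888, 2026.

C. R. Rao. Estimation of variance and covariance components: MINQUE theory. *Journal of Multivariate Analysis*, 1, 1971.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

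C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

B. Sturmfels, S. Timme and P. Zwiernik. Estimating linear covariance models with numerical nonlinear algebra. *Algebraic Statistics*, 11, 2020.

M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *Journal of Machine Learning Research*, 1, 2001.

D. Wipf and S. Nagarajan. A new view of automatic relevance determination. *NIPS*, 2007.

F. Xiao and D. T. M. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

F. Yu, L. Shen and G. Song. Hyperparameter estimation for sparse Bayesian learning models. arXiv:2401.02544, 2024.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

H. Zhou, L. Hu, J. Zhou and K. Lange. MM algorithms for variance components models. *Journal of Computational and Graphical Statistics*, 28, 2019.

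P. Zwiernik, C. Uhler and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society, Series B*, 79, 2017.
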